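\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\soft}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Compressive system identification without mixing:\\ from dynamic regret to sparse estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse dynamical system can be identified from a trajectory much shorter than its dimension. However, the general polynomial-time guarantees require a stability margin, which excludes lossless and consensus networks. In this paper, we remove this requirement for multichannel, possibly time-varying, autoregressive models with exogenous inputs. We run an online soft thresholding predictor and correlate its residuals with the input. A dynamic regret bound then yields a parameter error bound, with no restricted eigenvalue condition on the data. Consider a system that starts at rest, has at most linearly growing variance, and is reachable in a bounded number of steps. If each output depends on $k$ out of $n$ regressors, we identify it in polynomial time from $\mathrm{poly}(k,\log n)$ samples. On the same class, Lasso and Elastic-net need $n^{\Omega(1)}$ samples, however they are tuned. Our entrywise rate is minimax over $\ell_1$ balls up to logarithms. We also show that the inputs can be dropped in acyclic, planar, and other networks of bounded degeneracy.
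\end{abstract}

\section{INTRODUCTION}
Recursive identification is one of the main motivations for sparse online optimization. In \cite{fos18}, Fosson proves a dynamic regret bound for online iterative soft thresholding (IST) on the Elastic-net, and applies the method to a time-varying autoregressive model with exogenous input (TVARX), using fewer measurements than parameters. The bound says that the iterates follow the Elastic-net minimizers. It does not say that these minimizers are close to the true parameters. This depends on the compressed sensing properties of a regressor matrix that the system itself generates. The question goes back to Compressive System Identification \cite{tot11,san11}, and is left open in \cite{fos18}.

For systems with many channels, the available answers are of two kinds. The Lasso identifies a sparse system from one trajectory whose length is logarithmic in the dimension, provided that the system is stable or has already been stabilized \cite{ben10,bas15,fat19}. These bounds diverge as the stability margin vanishes. Least squares, instead, needs neither a margin nor mixing \cite{sim18,sar19}, but it needs more samples than regressors. Other sparse results use many independent trajectories \cite{fat18}, or the special structure of integrated regressors \cite{mei24}. A search over all supports takes time $n^{\Omega(k)}$. It is then natural to ask whether one short trajectory, polynomial time, and marginal stability are compatible.

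We prove that they are. The simplest instance is the $d$-node network
\begin{equation}\label{eq:simple}
y_t=Ay_{t-1}+u_{t-1}+e_t,\qquad y_0=0,
\end{equation}
where $u$ is a known white Gaussian input, $e$ is white Gaussian noise of variance $\sigma_e^2\le1$, $\|A\|_2\leq 1$, and each row of $A$ has at most $k$ non-zero entries. Any number of eigenvalues may lie anywhere on the unit circle. After $T=\Ot(k^2)$ samples, our method estimates each row with $\ell_2$ error $\Ot(\sigma_e\sqrt{k/T})$, plus a term that can be made polynomially small. If the rows of $A$ have $\ell_1$ norm at most one, as in consensus dynamics, the error is $\Ot(\sqrt{k/T})$ with no quadratic burn-in. Here $\Ot$ hides logarithmic factors.

This cannot be obtained from a better analysis of the Elastic-net. We exhibit a system \eqref{eq:simple} with $k=2$ on which every Lasso or Elastic-net minimizer has constant error until $T=d^{\Omega(1)}$. Our method does not need its iterates to approach the parameters. It only needs them to predict well, and then it reads their error from the correlation between residuals and input. If the signals have amplitude $M$, the regret is of order $M^2$ and the resulting error is of order $M/T$. Thus, the amplitude $M\approx\sqrt T$ of a marginally stable system is harmless.

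The remaining sections proceed as follows. Section \ref{sec:ps} sets the model, Section \ref{sec:pm} describes the method, and Section \ref{sec:ra} proves the main theorem. Section \ref{sec:few} treats networks with few inputs or none. Section \ref{sec:lb} proves the lower bounds.

\section{PROBLEM STATEMENT}\label{sec:ps}
We consider the multichannel TVARX model
\begin{equation}\label{eq:model}
y_t=\Theta_t\varphi_t+e_t,\qquad
\varphi_t:=(y_{t-1};\dots;y_{t-P};u_{t-1};\dots;u_{t-Q})\in\R^n,
\end{equation}
for $t=1,\dots,T$, where $y_t\in\R^d$, $u_t\in\R^{d'}$, $P,Q\geq1$, and $n=Pd+Qd'\geq3$. The inputs $u_0,\dots,u_{T-1}$ are independent standard Gaussian vectors. The matrices $\Theta_t$, with rows $\theta_{t,i}$, are deterministic. The noise and the initial conditions are independent of these inputs, and otherwise arbitrary. We observe $y_t$ and $\varphi_t$, and we aim to estimate $\Theta:=\Theta_T$ when $T\ll n$.

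For a matrix $Z$, we denote by $|Z|_p$ the largest $\ell_p$ norm of its rows, so that $|ZZ'|_p\leq|Z|_1|Z'|_p$. The spectral norm is $\|Z\|_2$, and $\soft_\lambda$ is entrywise soft thresholding at level $\lambda$. The letters $c,C$ denote positive universal constants. Given $\delta\in(0,1/2)$, we set $\Lambda:=\log(nT/\delta)$.

Let $H_{t,j}$ and $K_{t,j}$ be the responses of $y_t$ and $\varphi_t$ to $u_{t-j}$. With $H_{t,j}=0$ for $j\leq0$, they satisfy
\begin{equation}\label{eq:rec}
K_{t,j}=(H_{t-1,j-1};\dots;H_{t-P,j-P};\mathbf{1}_{j=1}I;\dots;\mathbf{1}_{j=Q}I),
\qquad H_{t,j}=\Theta_tK_{t,j}.
\end{equation}
We fix a horizon $r\geq2$ and set $K_t:=[K_{t,1}\cdots K_{t,r}]$. For the time-invariant system with parameter $\Theta$, the same objects are written $H^{(j)}$, $K^{(j)}$, and $K$.

\begin{assumption}\label{ass:1}
For some $R\geq1$, $L\in[0,R]$, and $M>0$, we have $|\Theta_t|_1\leq R$ for all $t$, $|K_t|_2\leq M$ for all $t\geq r$, and
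$$\max_i\sum_{t=2}^T\|\theta_{t,i}-\theta_{t-1,i}\|_1\leq L.$$
\end{assumption}

The number $L$ is the path length of the parameters. The number $M$ will bound the amplitude of the signals. The condition on $K_t$ is then mild, since $|K_t|_2$ is at most the largest standard deviation of an entry of $\varphi_t$.

\begin{assumption}\label{ass:2}
Each row of $\Theta$ has at most $k$ non-zero entries, and $KK^\top\succeq\mu^2I$ for some $\mu\in(0,1]$.
\end{assumption}

The matrix $KK^\top$ is the $r$-step reachability Gramian. It is a short-time property of the system, and implies nothing about stability. For $y_t=Ay_{t-1}+Bu_{t-1}+e_t$ and $r=2$, we have
$$\Theta=[A~B],\qquad K=\begin{pmatrix}0&B\\ I&0\end{pmatrix}.$$
Hence $K$ is known whenever $B$ is known, and $\mu=1$ in \eqref{eq:simple}. We treat both known and unknown $K$.

\section{PROPOSED METHOD}\label{sec:pm}
Let $T=JrN$. The \emph{sampling instants} are the multiples of $r$. We split them into $J$ consecutive stages of $N$ instants each. At a sampling instant, we set $U_t:=(u_{t-1};\dots;u_{t-r})$; different instants use disjoint inputs.

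Let $\Ev$ be the event that $\|\varphi_t\|_\infty\leq M$ for all $t\le T$, and that $\sum_te_{t,i}^2\leq N\sigma^2$ for each stage and each channel $i$. The sum runs over the sampling instants of the stage. The bounds $R,L,M,\sigma,k,\mu$ are inputs of the method.

\subsection{Online IST in the mirror domain}
Each stage has a center $\Theta^\circ$ and a radius $\rho$. Its predictor $X_t$ has rows $\theta_i^\circ+\rho x_i$, where $\|x_i\|_1\leq1$, and its residual is $z_t:=y_t-X_t\varphi_t$. Define
$$p:=1+\frac1{\log n},\qquad\psi(x):=\frac1p\|x\|_p^p,\qquad\tau:=\frac1{6M^2\log n}.$$
After observing $z_t$, we update
\begin{equation}\label{eq:ist}
x_i\leftarrow(\nabla\psi)^{-1}\Big(\soft_\lambda\Big[\nabla\psi(x_i)+\frac\tau\rho z_{t,i}\varphi_t\Big]\Big),
\end{equation}
where $\lambda\geq0$ is the least threshold for which the result has $\ell_1$ norm at most one. The map $\nabla\psi$ and its inverse are entrywise signed powers.

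\subsection{From residuals to parameters}
During a stage, we accumulate
$$\bar X:=\frac1N\sum_tX_t,\qquad W:=\frac1N\sum_tz_tU_t^\top=[W^{(1)}\cdots W^{(r)}].$$
We will show that $W$ equals $(\Theta-\bar X)K$ up to the tolerance
\begin{equation}\label{eq:eps}
\varepsilon(\rho):=\varepsilon_0+130\,\frac{\rho M\Lambda}N,\qquad
\varepsilon_0:=20\,\sigma\sqrt{\frac\Lambda N}+r^2R^{r-1}L.
\end{equation}
Writing $\varepsilon=\varepsilon(\rho)$, we decode as follows.

\emph{Known $K$.} Let $K^+:=K^\top(KK^\top)^{-1}$, and set
\begin{equation}\label{eq:dec1}
\widehat\Theta:=\soft_{\varepsilon/\mu}[\bar X+WK^+],\qquad\kappa:=2/\mu.
\end{equation}

\emph{Unknown $K$.} For $j=1,\dots,r$, build $\widehat K^{(j)}$ from $\widehat H^{(1)},\dots,\widehat H^{(j-1)}$ as in \eqref{eq:rec}, and set $\widehat H^{(j)}:=W^{(j)}+\bar X\widehat K^{(j)}$. Let $b:=(4R)^{r-1}$. Each row of $\widehat\Theta$ is chosen with minimal $\ell_1$ norm subject to
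\begin{equation}\label{eq:dec2}
|W-(\widehat\Theta-\bar X)\widehat K|_\infty\leq b\varepsilon,
\end{equation}
and is set to zero if this is infeasible. In this case, $\kappa:=8b^2/\mu^2$.

\begin{algorithm}[ht]
\caption{Online IST with input correction}\label{alg}
\begin{algorithmic}[1]
\STATE $(\Theta^\circ,\rho)=(0,R)$
\FOR{stage $1,\dots,J$}
\STATE $x_1=\dots=x_d=0$
\FOR{each sampling instant $t$ of the stage}
\STATE compute $X_t$ and $z_t$, accumulate $\bar X$ and $W$, and apply \eqref{eq:ist}
\ENDFOR
\STATE compute $\widehat\Theta$ by \eqref{eq:dec1} or \eqref{eq:dec2}, and set $\rho'=\kappa k\varepsilon(\rho)+L$
\STATE set $(\Theta^\circ,\rho)=(\widehat\Theta,\rho')$ if $\rho'<R$, and $(\Theta^\circ,\rho)=(0,R)$ otherwise
\ENDFOR
\STATE return $\widehat\Theta$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} reads the data once. Up to the scalar searches for $\lambda$, a sampling instant costs $\mathcal O(d(n+rd'))$ operations. Each stage ends with one thresholding or with $d$ linear programs.

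\subsection{Related literature}
The building blocks are known. The update \eqref{eq:ist} is a $p$-norm mirror descent step \cite{sha11,duc10}, and Lemma \ref{lem:regret} is a variant of the tracking bounds for $p$-norm LMS \cite{kiv06}. Correcting a sparse estimate by a residual correlation is the idea behind the debiased Lasso \cite{zha14,jav18} and regression adjustment in randomized experiments \cite{wag16}; these works consider independent samples. For marginally stable systems, subtracting a prediction before correlating with the input appears in \cite{sim19,bak23}, with trajectory lengths polynomial in the dimension. In \cite{abb12}, regret bounds are converted into confidence sets in the seminorm of the regressor matrix, which is degenerate when $T<n$. Ill-conditioning is also a known obstacle to $\ell_1$ methods for independent samples \cite{kel21}.

To our knowledge, what is new is the dependence on the square root of the signal variance in sparse identification, its optimality, and the resulting polynomial-time guarantee without a stability margin.

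\section{REGRET ANALYSIS}\label{sec:ra}
Assumption \ref{ass:1} holds throughout this section. We call a stage \emph{valid} if
$$|\Theta^\circ|_1\leq R,\qquad L\leq\rho\leq R,\qquad|\Theta_t-\Theta^\circ|_1\leq\rho\quad\text{for all }t.$$
A stage with $(\Theta^\circ,\rho)=(0,R)$ is valid. The radii are deterministic, and the validity of a stage is decided by the data of the previous stages. We begin with a deterministic bound, whose comparators are the true parameters.

\begin{lemma}[Dynamic regret]\label{lem:regret}
In a valid stage with $\|\varphi_t\|_\infty\le M$, each channel $i$ satisfies
$$\sum_tz_{t,i}^2\leq2\sum_te_{t,i}^2+48\rho^2M^2\log n.$$
\end{lemma}
\begin{proof}
On the unit $\ell_1$ ball, $0\leq\psi\leq1$ and $\|\nabla\psi\|_\infty\leq1$. Moreover, $\sum_j|x_j|^{2-p}\leq n^{p-1}<3$ by H\"older's inequality. By Cauchy--Schwarz, the second derivative in a direction $h$ satisfies
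$$(p-1)\sum_j|x_j|^{p-2}h_j^2\geq\alpha\|h\|_1^2,\qquad\alpha:=\frac1{3\log n}.$$
Thus, the Bregman divergence obeys $D_\psi(x',x)\geq\frac\alpha2\|x'-x\|_1^2$ on the ball.

We drop $i$ and number the sampling instants of the stage $1,\dots,N$. Let $g_t:=-\tau z_t\varphi_t/\rho$. By the optimality conditions, \eqref{eq:ist} minimizes $\langle g_t,x\rangle+D_\psi(x,x_t)$ over the ball. The point $x_t^*:=(\theta_t-\theta^\circ)/\rho$ lies in the ball, so
\begin{align*}
\langle g_t,x_t-x_t^*\rangle
&\leq D_\psi(x_t^*,x_t)-D_\psi(x_t^*,x_{t+1})+\langle g_t,x_t-x_{t+1}\rangle-D_\psi(x_{t+1},x_t)\\
&\leq D_\psi(x_t^*,x_t)-D_\psi(x_t^*,x_{t+1})+\frac{\|g_t\|_\infty^2}{2\alpha}.
\end{align*}
The left side equals $\tau z_t(z_t-e_t)/\rho^2$, which is at least $\tau(z_t^2-e_t^2)/(2\rho^2)$. The last term is at most $\tau z_t^2/(4\rho^2)$. Summing and using $x_1=0$, we get
$$\frac\tau{4\rho^2}\sum_t(z_t^2-2e_t^2)\leq\psi(x_N^*)-\sum_{t\geq2}\langle\nabla\psi(x_t),x_t^*-x_{t-1}^*\rangle\leq1+\frac L\rho\leq2.\qedhere$$
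\end{proof}

The next lemma is the key step. Since $X_t$ is fixed before $U_t$ is drawn, the fluctuations of $W$ scale with the residuals, and not with the regressors. We use the following fact: if $z\sim\mathcal N(w,v)$, $\lambda>0$, and $2\lambda v\leq1$, then
\begin{equation}\label{eq:gauss}
\E\exp(-\lambda z^2)=(1+2\lambda v)^{-1/2}\exp\Big(\frac{-\lambda w^2}{1+2\lambda v}\Big)\leq\exp\Big(-\frac\lambda2(v+w^2)\Big).
\end{equation}

\begin{lemma}[Correlation]\label{lem:corr}
Let $\mathcal V\subset\R^{rd'}$ be a fixed set of at most $2nT$ unit vectors. With probability at least $\Prob(\Ev)-\delta$, every valid stage satisfies
$$\big\|\big(W-(\Theta-\bar X)K\big)v\big\|_\infty\leq\varepsilon(\rho)\qquad\text{for all }v\in\mathcal V.$$
\end{lemma}
\begin{proof}
For a sampling instant $t$, let $\G_t$ be generated by the initial conditions, the whole noise sequence, and the inputs up to $u_{t-r-1}$. Then:
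\begin{equation}\label{eq:F}
\begin{gathered}
U_t\text{ is standard Gaussian and independent of }\G_t;\\
X_t,\ e_t,\text{ and }\varphi_t-K_tU_t\text{ are }\G_t\text{-measurable}.
\end{gathered}
\end{equation}
Fix a stage, a channel $i$, and $v\in\mathcal V$, and condition on a past for which the stage is valid. By \eqref{eq:F}, $z_{t,i}=\langle a_t,U_t\rangle+w_t$, where $a_t$ is the $i$-th row of $(\Theta_t-X_t)K_t$ and $a_t,w_t$ are $\G_t$-measurable. We have $\|a_t\|_2\leq2\rho M$. Let $s_t^2:=\|a_t\|_2^2+w_t^2$.

\emph{Step 1: conditional second moments.} By \eqref{eq:gauss} with $\lambda=1/(8\rho^2M^2)$, the process $\exp\big(\lambda\sum_t(s_t^2/2-z_{t,i}^2)\big)$ is a supermartingale. Hence, outside an event of probability $\exp(-4\Lambda)$,
$$\sum_ts_t^2\leq2\sum_tz_{t,i}^2+64\rho^2M^2\Lambda.$$
On $\Ev$, Lemma \ref{lem:regret} bounds the right side by $S:=4N\sigma^2+160\rho^2M^2\Lambda$.

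\emph{Step 2: fluctuations.} Let
$$\xi_t:=z_{t,i}\langle v,U_t\rangle-\langle a_t,v\rangle=w_t\langle v,U_t\rangle+\big(\langle a_t,U_t\rangle\langle v,U_t\rangle-\langle a_t,v\rangle\big).$$
The second term is a centered Gaussian quadratic form with eigenvalues $(\langle a_t,v\rangle\pm\|a_t\|_2)/2$. Their squares sum to at most $\|a_t\|_2^2$. Recall that $\E\exp(\gamma(g^2-1))\leq\exp(2\gamma^2)$ for a standard Gaussian $g$ and $|\gamma|\leq1/4$. By Cauchy--Schwarz,
$$\E[\exp(\lambda\xi_t)\mid\G_t]\leq\exp(4\lambda^2s_t^2)\qquad\text{for }|\lambda|\leq\frac1{16\rho M}.$$
The values $\lambda=\pm\frac12\sqrt{\Lambda/S}$ are in this range. Outside a further event of probability $2\exp(-4\Lambda)$, we obtain on $\Ev$
$$\frac1N\Big|\sum_t\xi_t\Big|\leq\frac1N\Big(4|\lambda|S+\frac{4\Lambda}{|\lambda|}\Big)=\frac{10\sqrt{S\Lambda}}N\leq20\sigma\sqrt{\frac\Lambda N}+130\frac{\rho M\Lambda}N.$$

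\emph{Step 3: drift.} We have $|\Theta_t-\Theta|_1\leq L$. Induction on \eqref{eq:rec} gives
$$|K_{t,j}|_1\leq R^{j-1},\qquad|K_{t,j}-K^{(j)}|_1\leq(j-1)R^{j-2}L.$$
Since $|\Theta-X_t|_1\leq2R$, the matrix
$$(\Theta_t-X_t)K_t-(\Theta-X_t)K=(\Theta_t-\Theta)K_t+(\Theta-X_t)(K_t-K)$$
has rows of $\ell_1$ norm at most $\sum_{j\leq r}(2j-1)R^{j-1}L\leq r^2R^{r-1}L$. Averaging over $t$ and adding Step 2 gives $\varepsilon(\rho)$.

A union bound over stages, channels, and directions costs at most $6n^2T^2\exp(-4\Lambda)\leq\delta$.
\end{proof}

From now on, $\mathcal V$ consists of the standard basis and, when decoder \eqref{eq:dec1} is used, of the normalized columns of $K^+$.

\begin{lemma}[Decoding]\label{lem:dec}
Consider a valid stage in which the bound of Lemma \ref{lem:corr} holds, and let $\varepsilon=\varepsilon(\rho)$.
\begin{itemize}
\item[(a)] $|\widehat H^{(j)}-H^{(j)}|_\infty\leq(4R)^{j-1}\varepsilon$ for $j\leq r$.
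\item[(b)] If $KK^\top\succeq\mu^2I$, decoder \eqref{eq:dec1} gives $|\widehat\Theta-\Theta|_\infty\leq2\varepsilon/\mu$.
\item[(c)] Under Assumption \ref{ass:2}, either decoder gives
$$|\widehat\Theta|_1\leq R,\qquad|\widehat\Theta-\Theta|_1\leq\kappa k\varepsilon,\qquad|\widehat\Theta-\Theta|_2\leq\kappa\sqrt k\,\varepsilon.$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $|\bar X|_1\leq2R$ and
$$\widehat H^{(j)}-H^{(j)}=\big(W^{(j)}-(\Theta-\bar X)K^{(j)}\big)+\bar X(\widehat K^{(j)}-K^{(j)}).$$
Let $\eta_j$ be the largest entrywise error among the first $j$ responses, with $\eta_0=0$. Then $\eta_j\leq\varepsilon+2R\eta_{j-1}$, and the claim follows by induction.

(b) The columns of $K^+$ have norm at most $1/\mu$, so $|\bar X+WK^+-\Theta|_\infty\leq\varepsilon/\mu$. After thresholding, each entry is within $2\varepsilon/\mu$ of the true one and is not larger in modulus. This proves (b), and also (c) for decoder \eqref{eq:dec1}.

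(c) Consider decoder \eqref{eq:dec2}. By (a), $|\widehat K-K|_\infty\leq(4R)^{r-2}\varepsilon$. For any $Z$ with $|Z|_1\leq R$, it follows that
$$\big|\big(W-(Z-\bar X)\widehat K\big)-(\Theta-Z)K\big|_\infty\leq\varepsilon+3R(4R)^{r-2}\varepsilon\leq b\varepsilon.$$
Taking $Z=\Theta$ shows that $\Theta$ is feasible. Hence each row of $\widehat\Theta$ has $\ell_1$ norm at most that of the true row. By sparsity, each row $h$ of $\widehat\Theta-\Theta$ then satisfies $\|h\|_1\leq2\sqrt k\|h\|_2$. Taking $Z=\widehat\Theta$ gives $\|hK\|_\infty\leq2b\varepsilon$. Since $|K|_1\leq rR^{r-1}\leq b$,
$$\mu^2\|h\|_2^2\leq\|hK\|_2^2\leq\|hK\|_\infty\|hK\|_1\leq4b^2\varepsilon\sqrt k\|h\|_2.$$
Therefore $\|h\|_2\leq4b^2\sqrt k\,\varepsilon/\mu^2$ and $\|h\|_1\leq8b^2k\varepsilon/\mu^2$.
\end{proof}

The three lemmas combine into the main result.

\begin{theorem}\label{theo:main}
Under Assumption \ref{ass:1}, Algorithm \ref{alg} satisfies the following with probability at least $\Prob(\Ev)-\delta$.
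\begin{itemize}
\item[(a)] If $J=1$, then $|\widehat H^{(j)}-H^{(j)}|_\infty\leq(4R)^{j-1}\varepsilon(R)$ for $j\leq r$. If moreover $K$ is known and $KK^\top\succeq\mu^2I$, then
$$|\widehat\Theta-\Theta|_\infty\leq\frac C\mu\Big(\sigma\sqrt{\frac\Lambda N}+\frac{RM\Lambda}N+r^2R^{r-1}L\Big).$$
\item[(b)] Let Assumption \ref{ass:2} hold, and let $q:=130\kappa kM\Lambda/N$. If $J=1$ or $q\leq1/2$, then
$$|\widehat\Theta-\Theta|_2\leq3\kappa\sqrt k\Big(20\sigma\sqrt{\frac\Lambda N}+r^2R^{r-1}L\Big)+\frac{R\,q^J}{\sqrt k}.$$
\end{itemize}
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{lem:corr}. The first stage is valid, so (a) follows from Lemma \ref{lem:dec}.

For (b), if a stage is valid, Lemma \ref{lem:dec}(c) gives $|\widehat\Theta|_1\leq R$ and $|\widehat\Theta-\Theta_t|_1\leq\rho'$ for all $t$. By induction, all stages are valid. Let $\rho_j$ be the radius of stage $j$. Since $\varepsilon(\rho)=\varepsilon_0+q\rho/(\kappa k)$ and $L\leq\kappa k\varepsilon_0$,
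$$\rho_1=R,\qquad\rho_{j+1}\leq q\rho_j+2\kappa k\varepsilon_0.$$
If $q\leq1/2$, this gives $\rho_J\leq q^{J-1}R+4\kappa k\varepsilon_0$, and hence
$$\varepsilon(\rho_J)\leq3\varepsilon_0+\frac{Rq^J}{\kappa k}.$$
The last inequality also holds for $J=1$ and any $q$. We conclude by Lemma \ref{lem:dec}(c).
\end{proof}

No stability has been used: the long-term dynamics enter only through $M$. We now specialize to marginal stability, in the form
\begin{equation}\label{eq:marg}
\mathrm{Var}(y_{t,i})\leq\Gamma^2t\quad\text{for all }t,i,\qquad\Gamma\geq1.
\end{equation}
For a first-order system at rest with white noise of variance $\sigma_e^2$, the variance is at most $t(\|B\|_2^2+\sigma_e^2)\sup_{j\ge 0}|A^j|_2^2$. The supremum equals one if $\|A\|_2\leq1$ or $|A|_1\leq1$.

\begin{corollary}[Identification without mixing]\label{cor}
Consider a time-invariant system that starts at rest, with i.i.d.\ noise $e_t\sim\mathcal N(0,\sigma_e^2I)$. Assume $|\Theta|_1\leq R$, Assumption \ref{ass:2}, \eqref{eq:marg}, and $N\geq\Lambda$. Run Algorithm \ref{alg} with $L=0$, $M=2\Gamma\sqrt{T\Lambda}$, and $\sigma^2=5\sigma_e^2$. With probability at least $1-3\delta$:
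\begin{itemize}
\item[(a)] if $J=1$, then $|\widehat\Theta-\Theta|_2\leq C\kappa rR\Gamma\sqrt{k\Lambda^3/T}$;
\item[(b)] if $T\geq C(\kappa r\Gamma J)^2k^2\Lambda^3$, then $|\widehat\Theta-\Theta|_2\leq C\kappa\sigma_e\sqrt{rJk\Lambda/T}+2^{-J}R$.
\end{itemize}
\end{corollary}
\begin{proof}
The entries of $\varphi_t$ are centered Gaussians with variance at most $\Gamma^2T$. Thus $|K_t|_2\leq M$, and all entries are bounded by $M$ with probability at least $1-2nT\exp(-2\Lambda)\geq1-\delta$. Also, $\Prob(\chi_N^2>5N)\leq\exp(-N)\leq\exp(-\Lambda)$. A union bound gives $\Prob(\Ev)\geq1-2\delta$. Now apply Theorem \ref{theo:main}(b) with $q=260\kappa k\Gamma rJ\sqrt{\Lambda^3/T}$, using $\sigma_e\leq\Gamma$ in (a).
\end{proof}

For \eqref{eq:simple}, $r=\kappa=2$ and $\Gamma^2\leq2$. Taking $J$ of order $\log T$ in (b), and $R=2$ in (a), gives the two claims made in the introduction.

\subsection{Consequences}
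For bounded $r$ and $\kappa$, Theorem \ref{theo:main}(b) says that a window of length $\Ot(kM)$ is enough. Beyond this length, the amplitude only affects a geometrically small term. In particular:
\begin{itemize}
\item[-] if the amplitude grows as $t^\gamma$ with $\gamma<1$, then $\Ot(k^{1/(1-\gamma)})$ samples are enough;
\item[-] if the dynamics in \eqref{eq:simple} are in steady state and $\|A\|_2\leq1-1/t_0$, then $\Ot(k\sqrt{t_0})$ samples are enough, which can be far fewer than the mixing time $t_0$;
\item[-] the parameter drift $L$ is not multiplied by $M$ in the error, although it can change the outputs by $LM$; this is where a dynamic, rather than static, regret bound is needed;
\item[-] the noise may be colored, biased, or correlated across channels, and if $\sigma=L=0$ the error decays geometrically with the number of stages.
\end{itemize}
When $K$ is unknown, $\kappa$ is of order $(4R)^{2r-2}/\mu^2$. For bounded coefficients, $R=\mathcal O(k)$. Corollary \ref{cor} then requires $\mathrm{poly}(k,\log n)$ samples for each fixed $r$, $\mu$, and $\Gamma$.

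\section{NETWORKS WITH FEW INPUTS}\label{sec:few}
Reachability in few steps requires many inputs. We now show that process noise can replace them. Once the equation of a node is known, its noise can be reconstructed and used as if it were an input.

Consider $y_t=Ay_{t-1}+Bu_{t-1}+e_t$, with $d\geq3$, $y_0=0$, and i.i.d.\ $e_t\sim\mathcal N(0,I)$. The matrix $B$ consists of the columns of the identity indexed by a known set $\mathcal A$ of actuated nodes, which may be empty. We call $j$ a parent of $i$ if $A_{ij}\neq0$.

We say that the network is \emph{$s$-degenerate} if the nodes outside $\mathcal A$ can be ordered so that each has at most $s$ parents that are neither actuated nor earlier. The order is not known. We have $s=0$ if $\mathcal A$ meets every directed cycle. With no input at all, $s=0$ for acyclic networks, $s\leq1$ if self-loops are added, and $s\leq6$ for planar networks, whatever their degrees.

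\begin{theorem}\label{theo:few}
Let the network be $s$-degenerate, with $s\leq k$, and satisfy \eqref{eq:marg} and $|A|_1\leq R$, $R\ge1$. Assume that each row of $A$ has at most $k$ non-zero entries, all of modulus at least $\beta\in(0,1]$. Let $\Lambda=\log(dT/\delta)$ and
$$T\geq C\Big(\frac{kR^2\Gamma^2\Lambda^3}{\beta^2}+\frac\Lambda{\beta^4}\Big).$$
There is an algorithm that, with probability at least $1-\delta$, recovers the support of $A$ and returns $\widehat A$ with $|\widehat A-A|_2\leq C\sqrt{k\Lambda/T}$. It runs \eqref{eq:ist} once over the data and solves $\mathcal O(d^{s+2})$ convex least squares problems with at most $2k$ variables.
\end{theorem}
\begin{proof}
We may assume that $T$ is even. It suffices to obtain failure probability $C\delta$. Let $M=2\Gamma\sqrt{T\Lambda}\leq2T$; all outputs are bounded by $M$ with probability at least $1-\delta$.

\emph{Step 1: one column from one noise sequence.} Let $\tilde u_{t-1,j}$ be the input of node $j$ at time $t-1$ if $j\in\mathcal A$, and $e_{t,j}$ otherwise. Then $y_t=Ay_{t-1}+\tilde u_{t-1}+\tilde e_t$, where $\tilde u$ is white Gaussian and independent of $\tilde e$.

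Run one stage of \eqref{eq:ist} at the even instants, with center $0$, radius $R$, and regressor $y_{t-1}$. This uses only the outputs, and its noise is $\tilde u_{t-1}+\tilde e_t$. Property \eqref{eq:F} holds with $U_t=\tilde u_{t-2}$ and $K_t=I$, where $\G_t$ is generated by $\tilde e$, all $\tilde u$ of odd index, and those of even index at most $t-4$. Hence the proofs of Lemmas \ref{lem:regret} and \ref{lem:corr} apply, with no drift and $\sigma^2=10$. For all $i,j$, they give
$$\sum_{t\text{ even}}z_{t,i}^2\leq CR^2\Gamma^2\Lambda^2T,\qquad
\Big|\bar X_{ij}+\frac2T\sum_{t\text{ even}}z_{t,i}\tilde u_{t-2,j}-A_{ij}\Big|\leq CR\Gamma\sqrt{\frac{\Lambda^3}T}.$$
Suppose that we know $(\tilde u_{t,j})_t$ up to a total squared error $Ck\Lambda$. By Cauchy--Schwarz, using this approximation gives error at most $CR\Gamma\sqrt{k\Lambda^3/T}<\beta/2$. This holds however the approximation depends on the data. Thresholding at $\beta/2$ then finds exactly the children of $j$.

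\emph{Step 2: bounds on sparse vectors.} Let $Y$ have rows $y_0^\top,\dots,y_{T-1}^\top$, and let $\mathbf e_i:=(e_{t,i})_{t\leq T}$. We claim that, with probability at least $1-C\delta$, for all $i$ and all $2k$-sparse $h$ with $\|h\|_2\leq2R$,
\begin{equation}\label{eq:three}
\|Yh\|_2^2\geq\frac T5\|h\|_2^2,\qquad
\langle\mathbf e_i,Yh\rangle\leq\frac14\|Yh\|_2^2+Ck\Lambda,\qquad
\big|\|\mathbf e_i\|_2^2-T\big|\leq\frac{\beta^2T}{100}.
\end{equation}
The third bound is chi-square concentration. For a fixed unit $h$, the variable $\langle h,y_t\rangle$ is conditionally Gaussian given the past, with variance in $[1,2]$. By \eqref{eq:gauss} with $\lambda=1/4$,
$$\Prob\big(\|Yh\|_2^2\leq(T-1)/4\big)\leq\exp(-(T-1)/16).$$
For any fixed $h$, the Gaussian exponential martingale gives $\E\exp\big(\frac12\langle\mathbf e_i,Yh\rangle-\frac18\|Yh\|_2^2\big)=1$.

For each support of size at most $2k$, take nets of mesh $(dT)^{-4}$ of the unit sphere and of the ball of radius $2R\leq2\sqrt T$. They have $\exp(Ck\Lambda)$ points in total. A union bound proves the claim on the nets, and $\|Y\|_2\leq2T\sqrt{dT}$ extends it to all $h$.

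\emph{Step 3: testing a candidate support.} Let $a_i$ be the $i$-th row of $A$, as a column vector. After subtracting the known input, we observe $Ya_i+\mathbf e_i$. Let $S$ be a set whose union with the parents of $i$ has at most $2k$ elements. Minimize
$$f(x):=\|Ya_i+\mathbf e_i-Yx\|_2^2$$
over $x$ supported on $S$ with $\|x\|_1\leq R$. Accept $S$ if the minimum is at most $(1+\beta^2/50)T$. With $h=x-a_i$, \eqref{eq:three} gives
$$f(x)\geq\|\mathbf e_i\|_2^2+\tfrac12\|Yh\|_2^2-Ck\Lambda.$$
If $S$ misses a parent, then $\|h\|_2\geq\beta$. Hence $f(x)\geq(1+0.09\beta^2)T-Ck\Lambda$, and $S$ is rejected. If $S$ contains all parents, the minimum is at most $\|\mathbf e_i\|_2^2$, and $S$ is accepted. In this case the minimizer has $\|Yh\|_2^2\leq Ck\Lambda$. Its residual is therefore within squared distance $Ck\Lambda$ of $\mathbf e_i$, and $\|h\|_2^2\leq Ck\Lambda/T$.

\emph{Step 4: propagation.} Start from $\mathcal K=\mathcal A$. By Step 1, we know the children of every node in $\mathcal K$. For each $i\notin\mathcal K$, test all sets formed by its parents in $\mathcal K$ and at most $s$ further nodes. When a set is accepted, add $i$ to $\mathcal K$, and use its residual in Step 1.

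The earliest node outside $\mathcal K$ in the unknown order always has an accepted set. Thus $\mathcal K$ contains all nodes after at most $d$ rounds, and the support of $A$ is known. A last fit of each row, as in Step 3, gives the stated error.
\end{proof}

\begin{remark}
Errors do not accumulate along the order, so the sample size does not depend on the depth of the network. Ordering nodes by residual variance is familiar from causal discovery with equal noise variances \cite{che19}. Step 1 is what replaces the search over $d^k$ parent sets.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lb}
Both results concern the dynamics in \eqref{eq:simple} with $e_t\sim\mathcal N(0,I)$. We write $w_t:=u_{t-1}+e_t$. The constructions use a \emph{ring}, that is, a cyclically indexed set of nodes with $y_{t,j}=y_{t-1,j-1}+w_{t,j}$. Variables $y_{t,j}$ with different values of $j-t$, modulo the length of the ring, depend on disjoint sets of noises and initial values. Therefore, if we select ring nodes spaced $T$ apart, their outputs at times $0,\dots,T-1$ are all independent.

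We first show that exact minimization of an Elastic-net cost cannot replace Algorithm \ref{alg}. We use the Gaussian $\ell_1$ quotient property \cite{woj10}, \cite[Chapter 11]{fou13}. It states that, if $G$ is an $m\times m'$ standard Gaussian matrix with $m'\geq2m$, then with probability at least $1-\exp(-cm)$ every $v\in\R^m$ can be written as
\begin{equation}\label{eq:quot}
v=Gx,\qquad\|x\|_1\leq C\|v\|_2/\sqrt{\log(m'/m)}.
\end{equation}

\begin{theorem}\label{theo:lasso}
For each large $d$, there is a matrix $A$ with $2$-sparse rows, $\|A\|_2\leq1$, and $|A|_1\leq1$, with the following property. Let $C\leq T\leq d^c$, let $\Phi$ have rows $\varphi_1^\top,\dots,\varphi_T^\top$, and let $\theta$ be the third row of $[A~I]$. With probability at least $0.9$, every minimizer $\widehat x$ with finite cost of
$$F(\Phi x)+\lambda_1\|x\|_1+\lambda_2\|x\|_2^2$$
satisfies $\|\widehat x-\theta\|_\infty>1/4$. This holds simultaneously for all $F:\R^T\to\R\cup\{+\infty\}$ and all $\lambda_1,\lambda_2\geq0$ not both zero. It also holds if each $x_j$ is weighted in the penalties by the norm of its column.
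\end{theorem}
\begin{proof}
Nodes $1$ and $2$ both evolve with mean $(y_{t-1,1}+y_{t-1,2})/2$, and node $3$ with mean $(y_{t-1,1}-y_{t-1,2})/2$. The other nodes form a ring. The first block has singular values $1$, $1/\sqrt2$, and $0$, so $A$ has the stated norms.

Select $T^{a+1}$ ring nodes spaced $T$ apart, where $a$ is a large constant integer. This is possible when $T\leq d^c$. Their outputs at time $t$ are independent $\mathcal N(0,2t)$ variables. Moreover,
$$f_t:=\frac{y_{t,1}-y_{t,2}}2=\frac{w_{t,1}-w_{t,2}}2\sim\mathcal N(0,1),\qquad t\geq1.$$
By Markov's inequality, $\sum_{t=1}^{T-1}f_t^2/(2t)\leq20\log T$ with probability at least $0.95$. Apply \eqref{eq:quot} after dividing row $t$ by $\sqrt{2t}$. We obtain a vector $x'$, supported on the selected nodes, such that
$$h:=(\tfrac12,-\tfrac12,0,\dots,0)-x'\in\ker\Phi,\qquad\|x'\|_1\leq C/\sqrt a\leq\tfrac14.$$

Suppose that $\|\widehat x-\theta\|_\infty\leq1/4$, and replace $\widehat x$ by $\widehat x-h/2$. The term $F$ does not change. The $\ell_1$ norm changes by at most $-\frac12+\frac18<0$, and the squared $\ell_2$ norm by at most $-\frac18+\frac1{16}+\frac1{64}<0$. This contradicts minimality.

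For the weighted version, all selected columns have norm at most $2T$ with probability tending to one. For $j=1,2$, the norm of column $j$ is at least $T^{-1/2}|\sum_{t<T}y_{t,j}|$, and this sum is Gaussian with variance at least $(T-1)^3/3$. With probability at least $0.98$, the selected weights are thus at most a constant $\omega\geq1$ times each of the first two. The same comparison works once $a$ is so large that $\|x'\|_1\leq1/(4\omega^2)$.
\end{proof}

Since $F$ is arbitrary, the theorem covers Lasso, Elastic-net, basis pursuit, and the Dantzig selector, including versions with prefiltered data or instrumental variables. On the same system, Corollary \ref{cor}(a) reaches any fixed accuracy with $\mathcal O(\log^3d)$ samples.

We finally show that the term $M/N$ in Theorem \ref{theo:main}(a) is necessary for every estimator.

\begin{theorem}\label{theo:minimax}
Let $T\geq C$, $d\geq4T^2+2$, and $V\geq0$. Let $y_{0,1}=y_{0,2}=0$, and let the other initial values be independent $\mathcal N(0,V)$ variables. For every estimator, there is a matrix $A$ with $|A|_1\leq1$ such that, with probability at least $1/3$,
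$$|\widehat A-A|_\infty\geq c\min\Big\{1,\frac{\sqrt{V+T}}T\Big\}.$$
\end{theorem}
\begin{proof}
Nodes $3,\dots,d$ form a ring, in which we select $4T$ nodes spaced $T$ apart. Node $1$ has no parent. Node $2$ has no child; it depends on node $1$ with coefficient $a$, and on the selected nodes with coefficients $x$. Draw $a$ uniformly in $\{0,\eta\}$, where $\eta\leq1/2$, and independently draw $x\sim\mathcal N(0,(16T)^{-2}I)$. Then $|A|_1\leq1$, except with probability $\exp(-cT)$.

Condition on the inputs and on the outputs of all nodes other than $2$. Their law does not depend on $(a,x)$. Let $Y$ be the $T\times4T$ matrix of the selected outputs at times $0,\dots,T-1$, and let $f:=(y_{t,1})_{0\leq t<T}$. The entries of $Y$ are independent Gaussians, with variance $V+2t$ in row $t$. The smallest singular value of a standard Gaussian $T\times4T$ matrix is at least $\sqrt T/2$ with probability at least $1-\exp(-T/8)$. Hence, except with probability $2\exp(-cT)$,
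$$YY^\top\succeq\frac{VT}4I,\qquad\|f\|_2^2\leq4T.$$

After averaging over $x$ and subtracting the input, the outputs of node $2$ have law $\mathcal N\big(af,\ I+(16T)^{-2}YY^\top\big)$. The relative entropy between the two values of $a$ is at most
$$\frac{2\eta^2T}{1+V/(1024T)}\leq\frac{2048\,\eta^2T^2}{V+T}.$$
Take $\eta=c\min\{1,\sqrt{V+T}/T\}$. By Pinsker's inequality, any test for $a$ errs with probability at least $0.4$ when $c$ is small and $T$ is large. Removing the event $|A|_1>1$ leaves some admissible $A$ with $\Prob(|\widehat A_{21}-A_{21}|\geq\eta/2)\geq1/3$.
\end{proof}

On this class, all output variances are at most $V+2T$. Theorem \ref{theo:main}(a) then gives error $C\Lambda^{3/2}\sqrt{V+T}/T$ for $T\geq2\Lambda$. The two bounds match up to logarithms. In particular, over $\ell_1$ balls no estimator is consistent once the amplitude is of order $T$.

\section{CONCLUSIONS}
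We have shown that a stability margin is not needed to identify a sparse multichannel system in polynomial time from one short trajectory. The Elastic-net minimizers can be wrong for polynomially many samples, while a low-regret predictor, corrected by the input, succeeds after polylogarithmically many. The method tolerates time-varying parameters and non-white noise, and process noise can replace the inputs in networks of bounded degeneracy.

Some cases remain open. When $K$ is unknown, our constants are exponential in $r$, so the results are not useful for scalar models with very long lags, such as the overparameterized model of \cite{fos18}. Jordan blocks on the unit circle, and general networks without inputs, are not covered. Finally, Theorem \ref{theo:minimax} uses a row with order $T$ non-zero entries. It does not decide whether the window length $kM$, and hence the burn-in $k^2$, is optimal for polynomial-time methods under exact sparsity.

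\end{document}
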